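# Testing Endogeneity of Spatial Weights Matrices without a Model for the Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** I propose a test for endogeneity of spatial weights matrices that requires no specification of the outcome equation. Existing score tests need a linear spatial autoregression, and their robust versions tolerate local misspecification in a few parameters. The new test allows any spatial and dynamic dependence, linear or not, that decays fast enough with distance. It rests on the fact that economic distances do not change when the underlying variable moves by a common amount. Under the usual normal auxiliary equation, this makes regional averages of the outcome nearly independent of regional averages of the auxiliary innovations, so that one fixed-effects regression delivers a valid test. I then derive the minimax detection boundary for a general rate of decay and show that the test attains it. With geometric decay, as in spatial dynamic panel data models, dropping the outcome equation costs a power of $\log(nT)$ relative to the parametric rate, and no test avoids this cost. With decay $r^{-a}$ in $d$ dimensions, consistent testing is possible if and only if $a>d/2$.

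## 1 Introduction

Places influence one another more when they are economically alike. Applied work therefore often builds the spatial weights matrix ($W$) from gaps in income or other socioeconomic variables $Z$ (Case, Rosen, and Hines, 1993; Conley and Topa, 2002). These variables may respond to the same shocks as the outcome. In that case $W$ is *endogenous* (Pinkse and Slade, 2010), and the usual estimators are generally inconsistent.

Qu and Lee (2015) described this endogeneity by an auxiliary equation for $Z$, whose innovation enters the outcome equation with a coefficient $\delta$. Qu, Lee, and Yu (2017) extended the model to spatial dynamic panel data (SDPD). Tests of $\delta=0$ were developed by Cheng and Lee (2017), by Bera, Doğan, and Taşpınar (2018) and, for SDPD models, by Lee (2022). The last two apply the adjustment of Bera and Yoon (1993) to Rao's score (RS). They need only non-spatial regressions, and they keep their size when the omitted spatial and dynamic coefficients are local to zero.

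All these tests rely on the form of the outcome equation. This matters because $Z$ affects the outcome through $W$ even under the null. Any part of that effect which the fitted equation misses can be mistaken for endogeneity. Conditioning on $W$ does not help, since $W$ typically reveals almost all of $Z$. It has thus been unclear whether endogeneity of $W$ can be tested by anything other than functional form.

I show that it can. If $Z$ rises by the same amount throughout a region, the economic distances inside the region do not move. Under exogeneity, outcomes far from the border then barely respond, whatever the outcome equation is. Under endogeneity they do respond. The test regresses the average outcome in the interior of each region on the average innovation of $Z$ in the whole region. It does not use $W$ at all.

There are three main results.

1. The test controls size uniformly over all outcome equations with a given rate of near-epoch dependence (NED). They may be nonlinear and heterogeneous, with arbitrary dynamics and arbitrarily dependent errors.
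2. The test attains the minimax detection boundary. Under geometric decay this boundary ranges from $(\log nT)^{d/2}/\sqrt{nT}$ to $(\log nT)^{d}/\sqrt{nT}$, according to the spatial correlation of the noise. A logarithmic loss is unavoidable even for the Rook and Queen weights simulated in Lee (2022).
3. Under decay $r^{-a}$, endogeneity is consistently testable exactly when $a>d/2$.

Other work relaxes the treatment of the weights but keeps a specified spatial outcome equation (Kelejian and Piras, 2014; Gupta, Qu, and Zhang, 2026; Niu and Xu, 2026). Several of my ingredients come from elsewhere. That relative comparisons cancel in aggregates goes back at least to Easterlin (1974). Stoker (1989) tested invariance restrictions by average derivatives in independent samples. Modeling the covariate and not the outcome is the principle of Candès, Fan, Janson, and Lv (2018). Measuring outcomes only in the interior of a cluster is the "fried-egg" design (Hayes and Moulton, 2009). The closest rate results are those of Leung (2022) and Faridani and Niehaus (2026), who estimate global treatment effects in designed experiments under uniform bounds on interference. Here there is no experiment, and dependence is bounded only in mean square. To my knowledge, the test, the decoupling inequality behind it (Proposition 2), and the detection boundary are new.

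Section 2 states the model and the hypotheses. Section 3 gives the decoupling inequality. Section 4 defines the test and derives its size and power. Section 5 finds the detection boundary. Section 6 treats Rook and Queen weights and non-normal innovations. Section 7 concludes, and the Appendix contains the proofs.

## 2 Model specification

I write $|\cdot|$ for the Euclidean or Frobenius norm, or for cardinality, and $\|\cdot\|_2$ for the $L^2$ norm. Let $L=nT$ and $J_T=I_T-1_T1_T'/T$.

**Assumption 1.** Units $i=1,\dots,n$ have fixed locations in $\mathbb R^d$ and are observed for $T\ge2$ periods. Their distances in the maximum metric satisfy $\rho_{ij}\ge1$ for $i\ne j$.

Let $D=\max_{i,j}\rho_{ij}$ and $N_i(r)=\{j:\rho_{ij}\le r\}$. Then $|N_i(r)|\le(2r+1)^d$.

**Assumption 2.** The vectors $z_{it}\in\mathbb R^p$ follow
$$z_{it}=\kappa z_{i,t-1}+\Gamma x_{it}+c_i+\mu_t+\epsilon_{it},\qquad t=1,\dots,T. \tag{1}$$
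Here $z_{i0}$, $x_{it}\in\mathbb R^k$, $c_i$ and $\mu_t$ are nonstochastic, and the $\epsilon_{it}$ are iid $N(0,\Sigma)$ with $\Sigma$ positive definite. The outcomes $y_{it}$ are square-integrable functions of $(U,\epsilon)$, where $U$ is a random element independent of $\epsilon=\{\epsilon_{it}\}$.

Equation (1) is the auxiliary equation of Lee (2022). The element $U$ collects all other sources of randomness, and its law is unrestricted. The benchmark for the outcome is the SDPD model
$$Y_t=\lambda W_tY_t+\gamma Y_{t-1}+\rho W_{t-1}Y_{t-1}+X_{1t}\beta+c^y+\mu^y_t1_n+V_t,\qquad v_{it}=\epsilon_{it}'\delta_0+\xi_{it}. \tag{2}$$
In this model $\xi$ is part of $U$, and $w_{ij,t}=h(z_{it}-z_{jt})1\{0<\rho_{ij}\le\rho_c\}$, possibly row-normalized. Weights based on ratios are included by taking logarithms. I do not assume (2).

For a set $S$ of units, define
$$\mathcal F(S)=\sigma(U,\ \epsilon_{js}:j\in S,\ s\le T),\qquad \mathcal D(S)=\sigma(U,\ \epsilon_{js}-\epsilon_{j's}:j,j'\in S,\ s\le T).$$
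By (1), $\mathcal D(S)$ is also generated by $U$ and the gaps $z_{js}-z_{j's}$ within $S$. Write $\mathcal D_{\rm all}=\mathcal D(\{1,\dots,n\})$.

**Definition 1.** Let $\Psi:[1,\infty)\to[0,\infty)$ be nonincreasing. The outcomes are *$\Psi$-local* if
$$\|y_{it}-E(y_{it}\mid\mathcal F(N_i(r)))\|_2\le\Psi(r)\quad\text{for all }i,\ t\text{ and }r\ge1.$$

This is a weak form of the NED condition of Jenish and Prucha (2012). It restricts neither dependence over time nor dependence through $U$.

**Definition 2.** The null hypothesis $H_0(\Psi)$ is that the outcomes are $\Psi$-local and $\mathcal D_{\rm all}$-measurable.

In words, $Z$ reaches the outcome only through gaps between units, and all other determinants of the outcome are independent of $Z$. As in (2), a direct effect of the level of $Z$ is excluded under the null. The next result uses the standard contraction argument for NED to show that the class is large.

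**Proposition 1.** Suppose that $y_{it}=\Phi_{it}(Y_t,Y_{t-1})$, where the random function $\Phi_{it}$ is $\mathcal F(N_i(\rho_c))$-measurable and $y_{i0}$ is a function of $U$. Suppose that $\|y_{i0}\|_2$ and $\|\Phi_{it}(0,0)\|_2$ are uniformly bounded and that, for a constant $q<1$,
$$|\Phi_{it}(Y,Y^-)-\Phi_{it}(\check Y,\check Y^-)|\le q\max_{j\in N_i(\rho_c)}\max\{|Y_j-\check Y_j|,\,|Y^-_j-\check Y^-_j|\}.$$
Then the solution is unique and $\Psi$-local with $\Psi(r)=Ce^{-ar}$, where $C,a>0$ do not depend on $(n,T)$. If every $\Phi_{it}$ is also $\mathcal D_{\rm all}$-measurable, then $H_0(\Psi)$ holds.

**Proof.** See Appendix 1.

Thus the null contains (2) whenever $\delta_0=0$, the inputs have bounded second moments, and $(|\lambda|+|\rho|)C_w+|\gamma|<1$, where $C_w$ bounds the absolute row sums of $W_t$. It also contains stable models with unit-specific coefficients, several unknown weights matrices, censoring, or spillovers through medians and maxima.

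Now let $\delta_0\ne0$ in (2), with row-normalized weights. Adding a vector $e$ to every $\epsilon_{js}$ in period $s$ leaves all weights unchanged. For $t\ge s$ it raises every $y_{it}$ by $\varphi^{t-s}e'\delta$, where $\varphi=(\gamma+\rho)/(1-\lambda)$ and $\delta=\delta_0/(1-\lambda)$. Hence $y_{it}-\sum_{s\le t}\varphi^{t-s}\epsilon_{is}'\delta$ satisfies the null. This suggests the following alternatives, where $\bar\varphi\in(0,1)$ and $C_1\ge2$ are fixed.

**Definition 3.** For $\nu\in[1/2,1]$ and $\theta>0$, the hypothesis $H_1(\Psi,\nu,\theta)$ is that
$$y_{it}=\sum_{s\le t}g_{ts}\,\epsilon_{is}'\delta+y^0_{it},\qquad(\delta'\Sigma\delta)^{1/2}=\theta,$$
where the constants $g_{ts}$ satisfy $g_{tt}=1$ and $|g_{ts}|\le\bar\varphi^{\,t-s}$, and $y^0$ satisfies $H_0(\Psi)$. In addition, for some $U$-measurable effects $c^y_i$ and $\mu^y_t$,
$$E\Big(\sum_{i\in S}(y^0_{it}-c^y_i-\mu^y_t)\Big)^2\le C_1|S|^{2\nu}\quad\text{for all }S\text{ and }t. \tag{3}$$

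The case $\nu=1/2$ covers centered noise with summable spatial covariances. The case $\nu=1$ requires only bounded second moments.

**Remark 1.** Some restriction such as dependence on gaps is necessary. Suppose that $p=1$ and $w_{ij,t}=h(z_{jt})$ for neighbors, with $h$ strictly increasing. Then $\epsilon_{it}$ is a function of nearby weights. The alternative $y_{it}=\epsilon_{it}\delta+\xi_{it}$ is therefore itself a model with exogenous weights and an unusual outcome equation.

## 3 Regional aggregation

**Assumption 3.** For some $R\ge1$, the units are partitioned into nonstochastic regions $A_1,\dots,A_B$ of diameter at most $4R$. Each region has a nonempty *core* $C_b$ such that $N_i(R)\subset A_b$ for all $i\in C_b$.

With $m_b=|A_b|$, define the scaled averages
$$\bar y_{bt}=\frac{\sqrt{m_b}}{|C_b|}\sum_{i\in C_b}y_{it},\qquad u_{bt}=\frac1{\sqrt{m_b}}\sum_{i\in A_b}\epsilon_{it}.$$
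Stack them by period into a $BT$-vector $\bar y$ and a $BT\times p$ matrix $u$. Let $\mathcal D$ be generated by $\mathcal D(A_1),\dots,\mathcal D(A_B)$, and put
$$\tau(R)=\sum_{l\ge0:\ 2^lR<D}(2^lR)^{d/2}\,\Psi(2^lR). \tag{4}$$

**Proposition 2.** Under Assumptions 1–3, the rows of $u$ are iid $N(0,\Sigma)$ and independent of $\mathcal D$. Under $H_0(\Psi)$, the vector $\tilde y=E(\bar y\mid\mathcal D)$ satisfies
$$\|\bar y_{bt}-\tilde y_{bt}\|_2\le2\cdot3^d\,\tau(R)\quad\text{for all }b,t.$$

**Proof.** See Appendix 2.

Up to an error of order $\tau(R)$, the regional panel of outcomes is thus independent of the regional panel of innovations, at all leads and lags. The difficulty is that the null gives invariance only to a shift of the *whole* economy, which the time effects absorb. The proof carries this invariance down to a single region, one doubling of scale at a time. Each step costs one term of (4).

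## 4 The Test Statistic

Given estimates $(\hat\kappa,\hat\Gamma)$, let
$$\hat u_{bt}=\frac1{\sqrt{m_b}}\sum_{i\in A_b}(z_{it}-\hat\kappa z_{i,t-1}-\hat\Gamma x_{it}).$$
Let $M$ be the orthogonal projection that removes region dummies, time dummies multiplied by $\sqrt{m_b}$, and at most $kT$ further nonstochastic controls. Let $K=\operatorname{rank}M$, and let $P$ project on the columns of $M\hat u$. Define
$$Q=\frac{|P\bar y|}{|M\bar y|},\qquad F=\frac{K-p}{p}\,\frac{Q^2}{1-Q^2},\qquad\hat\theta=\frac{|P\bar y|}{\sqrt{BT}},$$
with $Q=0$ if $M\bar y=0$. The *regional test* with level $\alpha$ and floor $\underline\theta>0$ rejects when
$$F>F_{p,K-p,1-\alpha}\quad\text{and}\quad\hat\theta>\underline\theta. \tag{5}$$

The statistic $F$ is the ordinary $F$ statistic of a weighted two-way fixed-effects regression. The unadjusted RS statistic of Lee (2022) is essentially the same correlation computed on single units. The floor prevents rejection on an effect small enough to be leakage across regional borders.

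The slopes $(\kappa,\Gamma)$ are either known or estimated as follows.

**Assumption 4.** (i) The estimation error of $(\hat\kappa,\hat\Gamma)$ is $O_p(L^{-1/2})$. (ii) The spectral radius of $\kappa$ is below one, and $z_{i0}$ and $c_i$ are uniformly bounded. (iii) The controls are $m_b^{-1/2}\sum_{i\in A_b}x_{i,t-j}$ for $0\le j<T$, with $x_{is}=0$ for $s\le0$. (iv) $T\to\infty$, $B\to\infty$ and $B/n\to0$.

Under the usual rank condition, the within estimator of (1) satisfies (i) when $n/T$ is bounded.

**Proposition 3.** Let Assumptions 1–3 hold.

1. Suppose that the slopes are known and $K\ge p+2$. Then, for every $n$ and $T$,
$$\sup_{H_0(\Psi)}\Pr(\text{reject})\le\alpha+(3p+4\cdot9^d)\big(\tau(R)/\underline\theta\big)^{2/3}.$$
If also $\Psi(R)=0$ and $M\bar y\ne0$ almost surely, then $F$ has exactly the $F_{p,K-p}$ distribution under the null.
2. Suppose that Assumption 4 holds and $\tau(R)/\underline\theta\to0$. Then $\limsup\,\sup_{H_0(\Psi)}\Pr(\text{reject})\le\alpha$.

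**Proof.** See Appendix 3.

No bias correction is needed, because $\tilde y$ is strictly exogenous for $u$. The choice $\underline\theta=L^{-1/2}$ with $R/\log L\to\infty$ is valid for every null model of Proposition 1, without knowledge of $C$ or $a$.

To describe power against nonlinear alternatives outside Definition 3, let
$$\Theta=\frac1{B(T-1)}\sum_b\frac1{|C_b|}\sum_{i\in C_b}\sum_{t,s}(J_T)_{ts}\,\Sigma^{-1/2}\sum_{j=1}^nE(\epsilon_{js}y_{it}\mid U).$$
Differentiating the normal density shows that $\Sigma^{-1}\sum_jE(\epsilon_{js}y_{it}\mid U)$ is the response of $E(y_{it}\mid U)$ to a common shift of the innovations in period $s$. Suppose that the outcomes are any function of the gaps and of $v_{js}=\epsilon_{js}'\delta_0+\xi_{js}$. Then this response is $\delta_0$ times the multiplier of a common shock to $v$.

**Proposition 4.** Let Assumptions 1–3 hold, with known slopes or Assumption 4. Suppose that $B\to\infty$ and $|C_b|\ge c_0R^d$ for a constant $c_0>0$. The rejection probability tends to one in each of the following cases.

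1. $H_1(\Psi,\nu,\theta)$ holds and $\theta\big/\big(\underline\theta+\tau(R)+R^{\nu d}/\sqrt L\big)\to\infty$. The convergence is uniform over this class.
2. The outcomes are $\Psi$-local with uniformly bounded fourth moments, and $|\Theta|\big/\big(\underline\theta+\tau(R)+R^d/\sqrt n\big)\to\infty$ in probability.

**Proof.** See Appendix 4.

## 5 The Detection Boundary

Aggregation discards most of the variation in $Z$. I now show that no other use of the data improves the rate. Let the units form the grid $\{1,\dots,\ell\}^d$, where $\ell\ge4$ is a power of two. Define
$$R_*=\min\Big\{R\in\{1,2,4,\dots\}:\ \tau(R)\le\frac{R^{\nu d}}{\sqrt L}\Big\},\qquad\theta_*=\frac{R_*^{\nu d}}{\sqrt L}. \tag{6}$$
For a given $R$, take the regions to be cubes with $4R$ units on a side. Take the cores to be their central cubes with $2R$ units on a side.

**Proposition 5.** Let Assumptions 1 and 2 hold on the grid, let $\Psi$ be any nonincreasing function, and let $\nu\in[1/2,1]$.

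1. Suppose that $R_*/\ell\to0$ and $\theta/\theta_*\to\infty$, with known slopes or Assumption 4. The regional test with $R=R_*$ and $\underline\theta=\sqrt{\theta\theta_*}$ has size at most $\alpha+o(1)$ over $H_0(\Psi)$. Its power tends to one uniformly over $H_1(\Psi,\nu,\theta)$.
2. Suppose that $\theta\le2^{-d-2}\theta_*$. Every test $\phi$, even one that knows all parameters of (1), satisfies
$$\inf_{H_1(\Psi,\nu,\theta)}E\phi\ \le\ \sup_{H_0(\Psi)}E\phi+2^{d-1}\frac{\theta}{\theta_*}.$$
For $\nu=1/2$, the left side may be replaced by the power against $y_{it}=\epsilon_{it}'\delta+\xi_{it}$, with $\xi_{it}$ iid $N(0,1)$.

**Proof.** See Appendix 5.

**Corollary 1.** In the setting of Proposition 5, the following results hold.

1. If $\Psi(r)=Ce^{-ar}$ and $\log L=o(\ell)$, then $\theta_*\asymp(\log L)^{\nu d}/\sqrt L$.
2. If $\Psi(r)=Cr^{-a}$ with $a>d/2$, every fixed $\theta>0$ is consistently detected as $n\to\infty$. If moreover $L^{1/(2a+(2\nu-1)d)}=o(\ell)$, which holds for bounded $T$, then
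$$\theta_*\asymp L^{-\frac{2a-d}{4a+(4\nu-2)d}}.$$
3. If $\Psi(r)=Cr^{-a}$ with $0\le a\le d/2$, and $\theta\le C$, then $\inf_{H_1(\Psi,\nu,\theta)}E\phi\le\sup_{H_0(\Psi)}E\phi$ for every test and every sample size.

**Proof.** See Appendix 5.

**Remark 2.** Consider a test whose limiting power against $y_{it}=\epsilon_{it}'\zeta/\sqrt L+\xi_{it}$ tends to one as $|\zeta|\to\infty$. This is the local power property that Lee (2022, Proposition 4) obtains for the robust RS test. Under geometric decay, $\sqrt L\,\theta_*\to\infty$. Proposition 5 then implies that the size of such a test over $H_0(\Psi)$ tends to one. Power at the parametric rate therefore requires further restrictions on the outcome equation.

## 6 Illustration and extension

### 6.1 Rook and Queen weights

The class $H_0(\Psi)$ lets the outcome depend on all gaps. A particular $W$ may reveal less. The weights simulated in Lee (2022), for example, hide both the sign and the scale of the gaps. The logarithmic loss remains even when the outcome is known to depend on $Z$ only through these weights.

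**Proposition 6.** On the grid, let $d=2$, $p=1$, $\Sigma=1$, $\kappa=0$ and $\Gamma=0$, and let $c_i=\pm1$ in a checkerboard pattern. Let $W_t$ be the row-normalized matrix with entries proportional to $1/|z_{it}-z_{jt}|$ for Rook or Queen neighbors. Let $\Psi(r)=Ce^{-ar}$, $\log L=o(\ell)$ and $\delta=o(\log L/\sqrt L)$, and let $\xi_{it}$ be iid $N(0,1)$.

Then, for large $L$, there is a model in $H_0(\Psi)$ in which $Y_t$ is a function of $(W_t,\xi_t)$ alone and whose total variation distance from $y_{it}=\delta\epsilon_{it}+\xi_{it}$ tends to zero.

**Proof.** See Appendix 6.

### 6.2 Non-normal innovations

Without normality, the innovation should be replaced by its score $\psi=-f'/f$, where $f$ is its density. I treat an unknown density in a static auxiliary equation without individual effects.

**Assumption 5.** (i) In (1), $p=1$, $\kappa=0$, $c_i=0$, $T$ is fixed and $x_{it}$ is bounded. The residuals $\hat\epsilon_{it}$ use $\sqrt n$-consistent estimates of $(\Gamma,\mu_t)$, and the controls include $m_b^{-1/2}\sum_{i\in A_b}x_{it}$. (ii) The $\epsilon_{it}$ are iid with mean zero, finite fourth moment and a positive density whose score has a bounded continuous derivative. (iii) An estimate $\hat\psi$ is independent of $\epsilon$, for example because it uses a held-out period. Its first two derivatives are bounded by a constant, and $B\int(\hat\psi-\psi)^2f\to0$ in probability. (iv) $B\to\infty$ and $\min_bm_b/\log n\to\infty$.

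A slower rate for $\hat\psi$ is accommodated by taking fewer regions.

**Proposition 7.** Let Assumptions 1–3 hold with normality replaced by Assumption 5. In the definition of $H_0(\Psi)$, use $\mathcal D(N_i(r))$ in place of $\mathcal F(N_i(r))$. Apply (5) with $\hat u_{bt}=m_b^{-1/2}\sum_{i\in A_b}\hat\psi(\hat\epsilon_{it})$. If $\tau(R)/\underline\theta\to0$, the size over $H_0(\Psi)$ is at most $\alpha+o(1)$. Part 1 of Proposition 4 continues to hold.

**Proof.** See Appendix 7.

The modified null still contains (2) with $\delta_0=0$, because the approximations in Appendix 1 then use only local gaps.

## 7 Conclusion

When weights are built from economic distances, their endogeneity can be tested without specifying how they affect the outcome. One regression on regional averages controls size over all sufficiently local outcome equations and detects endogeneity at the best possible rate. Under geometric decay, this rate is within a logarithmic factor of the parametric one.

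The burden of specification moves to the auxiliary equation, which involves only observed variables and can be checked separately. I have not treated non-normal innovations together with individual effects in that equation. The test also needs enough units to form several regions wider than the range of the spillovers. The results are analytical, and I have not studied small-sample performance by simulation.

## Reference

Bera, A. K., Doğan, O., Taşpınar, S. (2018). Simple tests for endogeneity of spatial weights matrices. *Regional Science and Urban Economics*, 69: 130–142.

Bera, A. K., Yoon, M. J. (1993). Specification testing with locally misspecified alternatives. *Econometric Theory*, 9(4): 649–658.

Candès, E., Fan, Y., Janson, L., Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B*, 80(3): 551–577.

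Case, A. C., Rosen, H. S., Hines, J. R. (1993). Budget spillovers and fiscal policy interdependence. *Journal of Public Economics*, 52(3): 285–307.

Cheng, W., Lee, L.-F. (2017). Testing endogeneity of spatial and social networks. *Regional Science and Urban Economics*, 64: 81–97.

Conley, T. G., Topa, G. (2002). Socio-economic distance and spatial patterns in unemployment. *Journal of Applied Econometrics*, 17(4): 303–327.

Easterlin, R. A. (1974). Does economic growth improve the human lot? In *Nations and Households in Economic Growth*. Academic Press.

Faridani, S., Niehaus, P. (2026). Linear estimation of global average treatment effects. arXiv:2209.14181.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik*, 21(6): 364–379.

Gupta, A., Qu, X., Zhang, J. (2026). Semi-nonparametric estimation of spatial dynamic panel data models with nonparametric spatial weights. arXiv:2606.24266.

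Hayes, R. J., Moulton, L. H. (2009). *Cluster Randomised Trials*. Chapman and Hall/CRC.

Jenish, N., Prucha, I. R. (2012). On spatial processes and asymptotic inference under near-epoch dependence. *Journal of Econometrics*, 170(1): 178–190.

Kelejian, H. H., Piras, G. (2014). Estimation of spatial models with endogenous weighting matrices, and an application to a demand model for cigarettes. *Regional Science and Urban Economics*, 46: 140–149.

Lee, J. (2022). Testing endogeneity of spatial weights matrices in spatial dynamic panel data models. arXiv:2209.05563.

Leung, M. P. (2022). Rate-optimal cluster-randomized designs for spatial interference. *Annals of Statistics*, 50(5): 3064–3087.

Niu, Y., Xu, Z. (2026). Network-adaptive instrumental variables. arXiv:2611.25222.

Pinkse, J., Slade, M. E. (2010). The future of spatial econometrics. *Journal of Regional Science*, 50(1): 103–117.

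Qu, X., Lee, L.-F. (2015). Estimating a spatial autoregressive model with an endogenous spatial weight matrix. *Journal of Econometrics*, 184(2): 209–232.

Qu, X., Lee, L.-F., Yu, J. (2017). QML estimation of spatial dynamic panel data models with endogenous time varying spatial weights matrices. *Journal of Econometrics*, 197(2): 173–201.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium*, 2: 583–602.

Stoker, T. M. (1989). Tests of additive derivative constraints. *Review of Economic Studies*, 56(4): 535–552.

## Appendix

Asymptotic statements are proved along arbitrary sequences of models, which gives uniformity. The letter $C'$ denotes a constant that may change from line to line.

### 1. Proposition 1 proof

Treat $y_{i0}$ as a constant map $\Phi_{i0}$. The whole system is a contraction in the maximum norm. Hence the iterates $y^{(0)}=0$, $y^{(h+1)}=\Phi(y^{(h)})$ converge to the unique solution. By induction, $y^{(h)}_{it}$ is $\mathcal F(N_i(h\rho_c))$-measurable and
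$$|y_{it}^{(h+1)}-y^{(h)}_{it}|\le q^h\max\{|y^{(1)}_{js}|:\ j\in N_i(h\rho_c),\ \max(t-h,0)\le s\le t\}.$$
Bound the squared maximum by the sum of squares. The right side then has $L^2$ norm at most $C'q^h\{(h+1)(2h\rho_c+1)^d\}^{1/2}$. Summing over $h\ge\lfloor r/\rho_c\rfloor$ gives an $\mathcal F(N_i(r))$-measurable approximation with error at most $Ce^{-ar}$. The conditional expectation does at least as well.

If the maps are $\mathcal D_{\rm all}$-measurable, so are the iterates and their limit. ∎

### 2. Proposition 2 proof

The first claim is the independence of a normal sample mean from the deviations around it.

For the second I use the inequality of Gebelein (1941). Let $\zeta$ and $\zeta^*$ be jointly normal standard vectors with cross-covariance $\varrho I$. If $g(\zeta)$ is square-integrable with mean zero, then
$$\|E(g(\zeta)\mid\zeta^*)\|_2\le|\varrho|\,\|g(\zeta)\|_2.$$
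This holds in every dimension, since the conditional expectation multiplies a Hermite polynomial of degree $j$ by $\varrho^j$.

Fix $i\in C_b$ and $t$, and write $y=y_{it}$. For $l\ge0$, set
$$S_l=A_b\cup N_i(2^lR),\quad n_l=|S_l|,\quad\Psi_l=\Psi(2^lR),\quad e_l=\|y-E(y\mid\mathcal D(S_l))\|_2.$$
Then $S_0=A_b$. Under the null, $e_l=0$ once $2^lR\ge D$. I claim that
$$\sqrt{n_l}\,e_l\le\sqrt{n_{l+1}}\,(e_{l+1}+2\Psi_l). \tag{7}$$
This is trivial if $S_{l+1}=S_l$. Otherwise put
$$y^*=y-E(y\mid\mathcal D(S_l)),\qquad g_1=E(y^*\mid\mathcal F(S_l)),\qquad g_2=E(y^*\mid\mathcal D(S_{l+1})).$$
Both $\mathcal F(S_l)$ and $\mathcal D(S_{l+1})$ contain $\mathcal D(S_l)$. Therefore $\|y^*-g_1\|_2\le\Psi_l$, $\|y^*-g_2\|_2=e_{l+1}$ and $E(g_1\mid\mathcal D(S_l))=0$.

Let $\zeta\in\mathbb R^{Tp}$ collect the standardized means of the innovations over $S_l$, one for each period. Let $\zeta^*$ collect the standardized differences between the means over $S_l$ and over $S_{l+1}\setminus S_l$. Their cross-covariance is $\varrho I$, where
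$$\varrho^2=\frac{1/n_l}{1/n_l+1/(n_{l+1}-n_l)}=1-\frac{n_l}{n_{l+1}}.$$
The field $\mathcal F(S_l)$ is generated by $\mathcal D(S_l)$ and $\zeta$. The field $\mathcal D(S_{l+1})$ is generated by $\mathcal G=\mathcal D(S_l)\vee\mathcal D(S_{l+1}\setminus S_l)$ and $\zeta^*$. The pair $(\zeta,\zeta^*)$ is independent of $\mathcal G$. Gebelein's inequality, applied conditionally on $\mathcal G$, gives $\|E(g_1\mid\mathcal D(S_{l+1}))\|_2\le\varrho\|g_1\|_2$. Since $g_2$ is $\mathcal D(S_{l+1})$-measurable,
$$(e_{l+1}+\Psi_l)^2\ge\|g_1-g_2\|_2^2\ge\|g_1\|_2^2-\|E(g_1\mid\mathcal D(S_{l+1}))\|_2^2\ge\frac{n_l}{n_{l+1}}\|g_1\|_2^2.$$
Together with $e_l\le\|g_1\|_2+\Psi_l$, this proves (7).

Because $S_{l+1}\subset N_i(4\cdot2^lR)$, one has $n_{l+1}\le(9\cdot2^lR)^d$. Iterating (7) yields $\sqrt{m_b}\,e_0\le2\cdot3^d\tau(R)$. Conditioning on the larger field $\mathcal D$ can only reduce the error. Averaging over $i\in C_b$ completes the proof. ∎

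### 3. Proposition 3 proof

*Part 1.* With known slopes, $M\hat u=Mu$. Given $\mathcal D$, the column space of $Mu$ is a uniformly distributed $p$-dimensional subspace of the range of $M$. Hence, conditionally on $\mathcal D$ and on the event $M\tilde y\ne0$, the ratio $\tilde Q=|P\tilde y|/|M\tilde y|$ satisfies
$$\tilde Q^2\sim\text{Beta}\big(p/2,(K-p)/2\big).$$
If $\Psi(R)=0$, then $\bar y=\tilde y$, and the exact $F$ distribution follows.

Let $Q_\alpha$ be the upper $\alpha$ quantile of $\tilde Q$, so that the first condition in (5) is $Q>Q_\alpha$. The beta density $f_\beta(x)$ is $x^{p/2-1}$ times a nonincreasing function, because $K\ge p+2$. Thus $1\ge\int_0^xf_\beta\ge(2/p)xf_\beta(x)$. It follows that $\log\tilde Q$ has a density bounded by $p$.

Fix $\eta\in(0,1/2]$. By Proposition 2 and Markov's inequality, the event $|\bar y-\tilde y|\le\eta\underline\theta\sqrt{BT}$ fails with probability at most $4\cdot9^d\tau(R)^2/(\eta\underline\theta)^2$. If this event holds and the test rejects, then $|\bar y-\tilde y|\le\eta|P\bar y|\le\eta|M\bar y|$. In that case $M\tilde y\neq0$ and
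$$\frac{|P\tilde y|}{|M\tilde y|}>\frac{1-\eta}{1+\eta}\,Q_\alpha. \tag{8}$$
The probability of (8) is at most $\alpha+p\log\frac{1+\eta}{1-\eta}\le\alpha+3p\eta$. Take $\eta=(\tau(R)/\underline\theta)^{2/3}$. If this exceeds $1/2$, the stated bound is trivial.

*Part 2.* Solving (1) gives
$$z_{i,t-1}=(I-\kappa)^{-1}c_i+\kappa^{t-1}\{z_{i0}-(I-\kappa)^{-1}c_i\}+\sum_{j=1}^{t-1}\kappa^{j-1}(\Gamma x_{i,t-j}+\mu_{t-j}+\epsilon_{i,t-j}).$$
After aggregation, $M$ removes the first term and the terms in $x$ and $\mu$. The squared norms of the remaining two terms are $O(n)$ and $O_p(BT)$. The projection also removes the error due to $\hat\Gamma$. Therefore
$$|M(\hat u-u)|^2=O_p\big((n+BT)/L\big)=o_p(1).$$
Let $P_u$ project on the columns of $Mu$. The smallest singular value of $Mu$ is of exact order $\sqrt K$ in probability, so
$$\|P-P_u\|_{op}=o_p(K^{-1/2}). \tag{9}$$
The derivation of (8) remains valid for $P$. Since $KQ_\alpha^2$ converges to a positive limit, (9) allows $P$ to be replaced by $P_u$ in (8) at a cost of $o(1)$ in probability. The limiting size is at most $\alpha+3p\eta$ for every fixed $\eta\in(0,1/2]$. ∎

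### 4. Proposition 4 proof

Write $M=J_T\otimes I_B-\Pi$, where $\Pi$ is a projection of rank at most $(k+1)T$. The assumptions give $m_b\asymp R^d$ and $K\asymp BT\asymp L/R^d$. Markov's inequality gives $KQ_\alpha^2\le p/\alpha$. It suffices to show that $\sqrt KQ\to\infty$ and $\hat\theta/\underline\theta\to\infty$ in probability. By (9), I may take $P=P_u$.

*Part 1.* Since $M$ removes the effects in (3), set them to zero. Let $v=u\delta/\theta\sim N(0,I_{BT})$. Let $G=(g_{ts})\otimes I_B$, with $g_{ts}=0$ for $s>t$, so that $\|G\|_{op}\le1/(1-\bar\varphi)$. Put $s_R=R^{(\nu-1/2)d}$.

The core mean of $\epsilon_{is}$ minus its regional mean is $\mathcal D$-measurable and has variance $O(1/m_b)$. By (3), $E(\bar y^0_{bt})^2\le C's_R^2$. Proposition 2, applied to $y^0$, therefore gives
$$\bar y=\theta Gv+y^*+e,\qquad E|y^*|^2\le C'(\theta^2+s_R^2)BT,\qquad E|e|^2\le C'\tau(R)^2BT,$$
where $y^*$ is $\mathcal D$-measurable.

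Since $\sum_{t,s}g_{ts}\le T(T+1)/2$, for large $B$ one has
$$\operatorname{tr}(MG)\ge\frac{B(T-1)}2-\frac{(k+1)T}{1-\bar\varphi}\ge\frac{BT}5.$$
Moreover, $\operatorname{Var}(v'MGv)\le2|MG|^2=O(BT)$. By independence, $E(v'My^*)^2\le E|y^*|^2$. Hence
$$v'M\bar y\ge\frac{\theta BT}5-O_p\big((\theta+s_R)\sqrt{BT}+\tau(R)BT\big)=\theta BT\Big(\frac15-o_p(1)\Big),$$
where I used $s_R/\sqrt{BT}\asymp R^{\nu d}/\sqrt L$.

With probability tending to one, $|Mv|\le2\sqrt{BT}$, and so $|P\bar y|\ge v'M\bar y/|Mv|\ge\theta\sqrt{BT}/11$. Finally, $|M\bar y|=O_p((\theta+s_R)\sqrt{BT})$. Both required limits follow.

*Part 2.* Normalize $\Sigma=I$. I show that
$$\frac{u'M\bar y}{B(T-1)}=\Theta+O_p\big(\tau(R)+R^d/\sqrt n\big). \tag{10}$$
First, $|\Pi u|=O_p(\sqrt T)$ and $|\bar y|=O_p(\sqrt L)$, so $u'\Pi\bar y=O_p(T\sqrt n)$.

Next let $\check y_{bt}=E(\bar y_{bt}\mid\mathcal F(A_b))$. Then $\|\bar y_{bt}-\check y_{bt}\|_2\le\sqrt{m_b}\,\Psi(R)\le C'\tau(R)$. Replacing $\bar y$ by $\check y$ in $u'(J_T\otimes I_B)\bar y$ thus costs $O_p(BT\tau(R))$.

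Given $U$, the terms $\sum_{t,s}(J_T)_{ts}u_{bs}\check y_{bt}$ are independent across $b$. By the fourth-moment bound, their second moments are at most $C'T^2m_b$. Their sum differs from its conditional mean by $O_p(T\sqrt n)$.

That conditional mean is $B(T-1)\Theta$, except that $j$ runs only over $A_b$. Fix $i\in C_b$ and $t$. Split the omitted units into the rings $2^lR<\rho_{ij}\le2^{l+1}R$, $l\ge0$. Over one ring, the sum $\sum_j\sum_s(J_T)_{ts}\epsilon_{js}$ is centered and independent of $\mathcal F(N_i(2^lR))$. Its $L^2$ norm is at most $C'(2^lR)^{d/2}$. Its conditional covariance with $y_{it}$ therefore has $L^1$ norm at most $C'(2^lR)^{d/2}\Psi(2^lR)$. These bounds sum to at most $C'\tau(R)$. Since $\sqrt n/B\asymp R^d/\sqrt n$, (10) follows.

Now use $|P\bar y|\ge|u'M\bar y|/|u|$, with $|u|=O_p(\sqrt{BT})$ and $|M\bar y|=O_p(\sqrt L)$. Both required limits follow from (10). ∎

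### 5. Proposition 5 & Corollary 1 proof

Part 1 of the proposition follows from Propositions 3 and 4, since $\tau(R_*)\le\theta_*$.

*A null model close to the alternative.* Below, $r$ runs over powers of two. Let $P_r$ be the $n\times n$ projection that averages over the dyadic cubes with $r$ units on a side. If $R_*=1$, put $R=1$ and $H=I_n$.

Otherwise put $R=R_*/2$, so that $\tau(R)>R^{\nu d}/\sqrt L\ge2^{-d}\theta_*\ge4\theta$. Redefine $\Psi(s)=0$ for $s\ge\ell$, which changes neither the hypotheses nor $\tau$. For $R\le r\le\ell/2$, set $\omega_r=r^{d/2}\{\Psi(r)-\Psi(2r)\}\ge0$. Then
$$\sum_r\omega_r\ge(1-2^{-d/2})\tau(R)\ge\theta.$$
Let $\pi_r=\omega_r/\sum_{r'}\omega_{r'}$ and $H=\sum_r\pi_rP_r$. Note that $\theta\pi_r\le\omega_r$.

In both cases $H$ is symmetric, $0\preceq H\preceq I$, $H1_n=1_n$, and the entries of $H$ lie in $[0,R^{-d}]$. Let $\epsilon_t$ be the $n\times p$ matrix of innovations. Let $U=(\xi_1,\dots,\xi_T)$, with $\xi_t$ iid $N(0,\Omega)$ and $\Omega=I+(R^{(2\nu-1)d}-1)H$. Compare
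$$\text{(A)}\quad Y_t=\epsilon_t\delta+\xi_t,\qquad\qquad\text{(N)}\quad Y_t=(I-H)\epsilon_t\delta+\xi_t.$$

Model (A) lies in $H_1(\Psi,\nu,\theta)$, because
$$1_S'\Omega1_S\le|S|+R^{(2\nu-1)d}\min\{|S|,\,|S|^2R^{-d}\}\le2|S|^{2\nu}.$$
When $\nu=1/2$, $\Omega=I$.

Model (N) is $\mathcal D_{\rm all}$-measurable, since $(I-H)1_n=0$. It is trivially local if $H=I$. Otherwise, $(P_r\epsilon_t\delta)_i$ has $L^2$ norm $\theta r^{-d/2}$ and is $\mathcal F(N_i(s))$-measurable for $r\le s$. The approximation error at radius $s$ is therefore at most
$$\sum_{r>s}\theta\pi_rr^{-d/2}\le\sum_{r>s}\{\Psi(r)-\Psi(2r)\}\le\Psi(s).$$
Thus (N) lies in $H_0(\Psi)$.

*Their distance.* The law of $Z$ is the same in both models. The matrices $\Omega$ and $H$ commute, and $\Omega\succeq R^{(2\nu-1)d}H$. The Kullback–Leibler divergence is therefore
$$\frac{\theta^2T}2\operatorname{tr}(H\Omega^{-1}H)\le\frac{\theta^2T\operatorname{tr}H}{2R^{(2\nu-1)d}}\le\frac{\theta^2L}{2R^{2\nu d}}.$$
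By Pinsker's inequality, the total variation distance is at most $\theta\sqrt L/(2R^{\nu d})\le2^{d-1}\theta/\theta_*$. This proves part 2.

*The corollary.* For $R\le\ell/2$, one has $\tau(R)\asymp R^{d/2}e^{-aR}$ in case 1 and $\tau(R)\asymp R^{d/2-a}$ in case 2. Solving (6) gives $R_*\asymp\log L$ and $R_*\asymp L^{1/(2a+(2\nu-1)d)}$, respectively, and hence the stated rates. For fixed $\theta$ in case 2, let $R\to\infty$ with $R^d/\sqrt n\to0$, and take $\underline\theta=\tau(R)^{1/2}$ in Propositions 3 and 4.

In case 3, use (A) and (N) with $H=1_n1_n'/n$ and $\Omega=I+\sigma^21_n1_n'$. The added noise is a time effect, so (A) satisfies (3). The approximation error in (N) is zero for $s\ge\ell-1$. For smaller $s$ it is at most $\theta\ell^{-d/2}\le Cs^{-a}$. The divergence equals $T\theta^2/\{2(1+n\sigma^2)\}$, which tends to zero as $\sigma\to\infty$. ∎

### 6. Proposition 6 proof

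Let $R$ be the largest power of two not exceeding $(\log L)/(4a)$. For large $L$, $2\le R\le\ell$. Partition the grid into squares of $m=R^2$ units. Fix a square and a period. Let $z^\circ$ and $\epsilon^\circ$ be the vectors of deviations from the means over the square. Then $z^\circ=c+\epsilon^\circ$, where $c$ is the checkerboard vector and $|c|^2=m$.

*The weights determine $z^\circ$ up to a nonzero factor.* Row $i$ of $W_t$ gives the ratios of $|z_{it}-z_{jt}|$ over the Rook edges at $i$. Any two edges of the square are joined by a chain of adjacent edges. All absolute gaps along these edges are therefore known up to one positive factor.

Around each unit cell, the four signed gaps sum to zero. Almost surely, no proper nonempty subset of them sums to zero. Their signs are thus determined up to a common flip. Adjacent cells share an edge, so only one flip remains for the whole square.

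*The null model.* It follows that
$$\hat z=\sqrt{2m-1}\ \operatorname{sign}(c'z^\circ)\,\frac{z^\circ}{|z^\circ|}$$
is almost surely a function of $W_t$. One has $E|z^\circ|^2=2m-1$, $\operatorname{Var}|z^\circ|^2=6m-2$ and $\Pr(c'z^\circ<0)\le e^{-m/2}$. Hence
$$(E|\hat z-z^\circ|^2)^{1/2}\le\sqrt{\frac{6m-2}{2m-1}}+2\sqrt{2m}\,e^{-m/4}\le5.$$
On each square define $y=\delta(\hat z-c)+\xi$. Since $\hat z-z^\circ$ is orthogonal to the constant vector, $E|\hat z-c-\epsilon|^2\le25+1$.

This model depends only on gaps. Its approximation error is zero at radii $r\ge R$ and at most $\sqrt{26}\,|\delta|$ at smaller radii. Because $\Psi(R)\ge CL^{-1/4}$, it is $\Psi$-local for large $L$. There are $L/R^2$ pairs of a square and a period. The divergence from the alternative is thus at most $13\delta^2L/R^2\to0$, and Pinsker's inequality completes the proof. ∎

### 7. Proposition 7 proof

Now let $u_{bt}=m_b^{-1/2}\sum_{i\in A_b}\psi(\epsilon_{it})$ and $\zeta_{bt}=m_b^{-1/2}\sum_{i\in A_b}\epsilon_{it}$. Integration by parts gives $E\psi=0$, $E\{\epsilon\psi(\epsilon)\}=1$ and $E\psi^2=E\psi'=:\mathcal I>0$. The modified null gives directly $\|\bar y_{bt}-\tilde y_{bt}\|_2\le\sqrt{m_b}\,\Psi(R)\le C'\tau(R)$.

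*Estimation error.* Uniformly in $i$ and $t$,
$$\hat\psi(\hat\epsilon_{it})-\psi(\epsilon_{it})=(\hat\psi-\psi)(\epsilon_{it})-\hat\psi'(\epsilon_{it})\{(\hat\Gamma-\Gamma)x_{it}+\hat\mu_t-\mu_t\}+O_p(1/n).$$
Center $(\hat\psi-\psi)(\epsilon_{it})$ and $\hat\psi'(\epsilon_{it})$ at their means given $\hat\psi$. After aggregation, $M$ removes the terms that contain these means. The two centered terms and the remainder have squared norms $O_p(B\int(\hat\psi-\psi)^2f)$, $O_p(B/n)$ and $O_p(1/n)$. Thus $|M(\hat u-u)|=o_p(1)$.

The $u_{bt}$ are independent and centered, with bounded fourth moments. Hence $|Mu|^2/K\to\mathcal I$ in probability, and (9) holds.

*Size.* I use Stein's (1972) method in terms of characteristic functions. Given $\mathcal D$, the $\zeta_{bt}$ are independent. The logarithm of the conditional density of $\zeta_{bt}$ has derivative $-u_{bt}$, and
$$\frac{\partial u_{bt}}{\partial\zeta_{bt}}=\iota_{bt}:=\frac1{m_b}\sum_{i\in A_b}\psi'(\epsilon_{it}).$$
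Let $w=M\tilde y/|M\tilde y|$, or a fixed unit vector in the range of $M$ if $M\tilde y=0$. Put $X=w'u$ and $\chi(s)=Ee^{\mathrm isX}$. Since $w$ is $\mathcal D$-measurable, conditional integration by parts gives
$$\chi'(s)=-s\,E\Big[e^{\mathrm isX}\sum_{b,t}w_{bt}^2\iota_{bt}\Big].$$
Hoeffding's inequality yields $E\max_{b,t}|\iota_{bt}-\mathcal I|\le C'(\log n/\min_bm_b)^{1/2}\to0$. Hence $\chi'(s)=-s\mathcal I\chi(s)+o(1)$ uniformly on compact sets, and $X\xrightarrow{d}N(0,\mathcal I)$.

It follows that $KX^2/|Mu|^2\xrightarrow{d}\chi^2_1$. This ratio equals $K|P_u\tilde y|^2/|M\tilde y|^2$ whenever $M\tilde y\ne0$. Since $KQ_\alpha^2$ converges to the upper $\alpha$ quantile of $\chi^2_1$, (8) and (9) give the size claim on letting $\eta\downarrow0$.

*Power.* As in Appendix 4, $\bar y=\delta G\zeta+y^*+e$, with the same bounds on $y^*$ and $e$. The pairs $(u_{bt},\zeta_{bt})$ are independent and centered, with bounded fourth moments and $Eu_{bt}\zeta_{bt}=1$. Thus $u'MG\zeta=\operatorname{tr}(MG)+O_p(\sqrt{BT})$.

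Given $\mathcal D$, the $u_{bt}$ are independent with mean zero and variance $E(\iota_{bt}\mid\mathcal D)\le\sup|\psi'|$. Hence $E(u'My^*)^2\le C'E|y^*|^2$. The rest of part 1 of Appendix 4 applies, up to constants, with $\operatorname{sign}(\delta)\,u'M\bar y$ in place of $v'M\bar y$. ∎
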